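# Accelerating a black-box observer by moving horizon estimation: the optimal dimension-independent decay rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suboptimal moving horizon estimation can inherit robust stability from an auxiliary observer. We determine how much faster than this observer it can converge. The dynamics are known and globally Lipschitz, the observer is a black box with robust decay rate $\rho$, and $q$ observer steps are allowed per sample. We construct estimators that are robustly globally exponentially stable with any rate above
$$\lambda^*(q)=\sup_{\gamma\in\Sigma}\ \gamma\min\{1,\rho/\gamma\}^q ,$$
where $\Sigma$ is an incremental spectrum of the dynamics alone. For every such dynamics, this rate is optimal in the following sense. On many copies of the dynamics with a worst-case time-varying sensor and observer, no deterministic estimator using subexponentially many sensor evaluations achieves a smaller rate with constants independent of the number of copies. For the dynamics $x^+=ax+w$, the lower bound also holds in fixed large dimension, for arbitrary constants, with a time-invariant sensor and an observer in output injection form.

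## I. Introduction

Moving horizon estimation (MHE) reconstructs the state of a nonlinear system by fitting a model trajectory to recent data. It is robustly stable under detectability conditions if a non-convex problem is solved globally at each sampling instant [3], [4]. In real time, this can rarely be guaranteed.

Schiller and Müller [1] removed this requirement by means of an auxiliary observer, which is re-initialized at past estimates and supplies a candidate solution. Their estimator is robustly stable for any solver and any number of iterations. In their simulations it converges much faster than the observer, but the decay rate they certify is never smaller than that of the observer. We ask when computation can provably improve on the observer, and by how much.

*Related work.* A simpler observer-based scheme is given in [2]. Other guarantees for incomplete optimization rely on local convergence of a particular solver [5] or on a prescribed optimization accuracy [6].

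Processing a data window repeatedly is the idea of back-and-forth observers [7]–[9], which alternate a forward observer with one designed for the time-reversed system. For invertible dynamics, our scheme is a variant of this idea without a backward observer. Treating slow and fast directions differently is familiar from shadowing-based data assimilation [10], and our spectrum is modelled on that of Sacker and Sell [11].

The lower bounds use resisting oracles with chains of hidden directions, which go back to Nemirovsky and Yudin [12]. Exact lower bounds for iterating a single contraction are proved in [13], and a cryptographic lower bound for output prediction is given in [14]. To our knowledge, the optimal rate of an estimator that may call a robust observer, even on fabricated data, has not been determined.

*Contribution.* We assume known, globally Lipschitz dynamics and count calls to the observer and to the output map.

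- If $\rho$ lies in a spectral gap $(\mu,\nu)$ of the dynamics, then $q$ observer steps per sample give every rate above $\max\{\mu,\rho(\rho/\nu)^{q-1}\}$ (Section III). The remaining work is a fit to the dynamics alone. It takes boundedly many model evaluations, whose number may in general grow exponentially with the dimension.
- For every Lipschitz dynamics, a matching lower bound holds on its high powers. It concerns deterministic estimators, time-varying sensors, subexponentially many sensor evaluations, and dimension-independent constants (Section IV).
- For $x^+=ax+w$, the lower bound holds in the time-invariant setting of [1], in fixed large dimension and for arbitrary constants (Section V).

Section VI combines these results into the formula for $\lambda^*(q)$. In all our hard instances, one noise-free measurement determines the state, so the obstruction is purely computational.

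*Notation.* The Euclidean norm is $|\cdot|$, and time indices are nonnegative integers. We use Hoeffding's inequality [16]: for independent fair signs $\epsilon_i$ and real numbers $c_i$,
$$\Pr\Big(\Big|\sum_i\epsilon_ic_i\Big|>r\Big)\le 2\exp\Big(-r^2\big/\big(2\textstyle\sum_ic_i^2\big)\Big).\tag{1}$$

## II. Preliminaries and setup

### A. System description

We consider
$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h_t(x_t,u_t,v_t),$$
with state $x_t\in\mathbb R^n$, known input $u_t\in\mathbb U$, and unknown disturbances $w_t,v_t$ from sets containing zero. We call $f$ the *dynamics* and $(h_t)$ the *sensor*, and write $d_t=|w_t|+|v_t|$.

**Assumption 1.** There is $F\ge1$ such that $|f(x,u,w)-f(\chi,u,\omega)|\le F(|x-\chi|+|w-\omega|)$ for all arguments.

Let $f_n(x,u)=f(x,u,0)$. We write $\varphi_{s,t}(\chi)$ for the state at time $t$ of the nominal system started in $\chi$ at time $s$ under the applied inputs. A *pair* consists of two nominal trajectories with the same input sequence, and $\delta_t$ denotes their difference.

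The *$m$-fold power* of $f$ consists of $m$ copies of $f$, each with its own input and disturbance. By Minkowski's inequality, it satisfies Assumption 1 with the same $F$. A sensor for the power may couple the copies.

**Definition 1 (RGES).** An estimator is robustly globally exponentially stable (RGES) with rate $\lambda\in(0,1)$ and constant $C$ if, for all trajectories, all initial estimates $\hat x_0$, and all $t$,
$$|x_t-\hat x_t|\le C\Big(\lambda^t|x_0-\hat x_0|+\sum_{j=0}^{t-1}\lambda^{t-j}d_j\Big).$$

### B. Auxiliary observer and computational budget

As in [1, Assumption 4], the observer is a family of maps. We write $\Psi_{s,t}(z)$ for its estimate at time $t$ when it is initialized with $z$ at time $s$ and receives $(u_j,y_j)_{s\le j<t}$. In particular, $\Psi_{s,s}(z)=z$.

**Assumption 2.** There are $\rho\in(0,1)$ and $C_o\ge1$ such that, for all trajectories, all $z$, and all $s\le t$,
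$$|x_t-\Psi_{s,t}(z)|\le C_o\Big(\rho^{t-s}|x_s-z|+\sum_{j=s}^{t-1}\rho^{t-j}d_j\Big).\tag{2}$$

An *observer step* is an evaluation of $\Psi_{s,j+1}$ that either starts a run ($j=s$) or extends a previously evaluated run by one data point. A *sensor evaluation* is an evaluation of some $h_j$.

**Definition 2 (Budget).** An estimator with budget $(q,Q)$ is a deterministic algorithm that knows $f$, the dimensions, and all constants. At time $t$, it has received $\hat x_0$ and $(u_j,y_j)_{j<t}$. It then performs at most $q$ observer steps and $Q$ sensor evaluations and returns $\hat x_t$. Its calls are adaptive and may use arbitrary arguments, including fabricated data. It has no other access to the sensor or the observer. All other computation and memory are free.

This covers the scheme of [1] with any deterministic solver that accesses the sensor through boundedly many function values, including finite differences.

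### C. Spectrum of the dynamics

**Definition 3 (Gap, spectrum).** An interval $(\mu,\nu)$ with $0<\mu<\nu<\infty$ is a *gap* of $f$ if there is $c\ge1$ such that every pair satisfies
$$|\delta_s|\le c\big(\mu^{s}|\delta_0|+\nu^{s-t}|\delta_t|\big),\qquad 0\le s\le t.\tag{3}$$
The *spectrum* $\Sigma$ is the set of all $\gamma>0$ that lie in no gap.

The spectrum is closed in $(0,\infty)$. For linear dynamics, the Jordan form shows that it consists of the nonzero moduli of the eigenvalues. A gap of $f$ is a gap of every power, with the same $c$.

**Lemma 1.** Every compact interval in $(0,\infty)\setminus\Sigma$ is contained in a single gap.

*Proof.* By compactness, it suffices to merge two gaps $(\mu_1,\nu_1)$ and $(\mu_2,\nu_2)$ with $\mu_1<\mu_2<\nu_1<\nu_2$ and a common constant $c$. Choose $\ell$ with $c^2(\mu_2/\nu_1)^\ell\le1/2$.

If $s+\ell\le t$, use the first gap at the times $(0,s,s+\ell)$ and the second at $(s,s+\ell,t)$:
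$$|\delta_s|\le c\mu_1^s|\delta_0|+c^2\nu_1^{-\ell}\big(\mu_2^\ell|\delta_s|+\nu_2^{s+\ell-t}|\delta_t|\big).$$
Absorbing the middle term gives (3) for $(\mu_1,\nu_2)$. If $t<s+\ell$, use the first gap and $\nu_1^{s-t}\le(\nu_2/\nu_1)^\ell\nu_2^{s-t}$. ∎

## III. Acceleration by repeated re-initialization

We treat the observer's estimate at time $t$ as a measurement of the full state. A model trajectory fitted to it gives a better estimate at time $t-T$, from which the observer is restarted.

### A. The moving horizon problem

Fix a gap $(\mu,\nu)$ and horizons $0<T<N$. For a prior $\bar x$ and an observer estimate $z$, define
$$J(\chi)=\mu^{2(N-T)}|\chi-\bar x|^2+\nu^{-2T}|\varphi_{t-N,t}(\chi)-z|^2 .$$
We call $\Phi_t(\bar x,z)$ a *fit with constant $c_0$* if every nominal trajectory $(\chi_j)$ under the applied inputs satisfies
$$|\chi_{t-T}-\Phi_t(\bar x,z)|\le c_0\big(\mu^{N-T}|\chi_{t-N}-\bar x|+\nu^{-T}|\chi_t-z|\big).\tag{4}$$

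**Lemma 2.** Let Assumption 1 hold. Each of the following gives a fit whose constant is independent of $N$ and $T$.

(a) For any gap, take any $\hat\chi$ with $J(\hat\chi)\le4\min J$ and set $\Phi_t=\varphi_{t-N,t-T}(\hat\chi)$. Such a $\hat\chi$ can be found with a number of evaluations of $f_n$ that does not depend on the data. For the $m$-fold power, $m$ times as many evaluations suffice.

(b) If every $f_n(\cdot,u)$ is bijective with $1/\nu$-Lipschitz inverse, take $\Phi_t=\varphi_{t-T,t}^{-1}(z)$. Any $\mu\in(0,\nu)$ is allowed.

(c) Let $x=(x^1,x^2)$ and $f_n(x,u)=(A_1x^1+g_1(x,u),\,A_2x^2+g_2(x,u))$, with $|A_1|\le a_1$ and $|A_2^{-1}|\le1/a_2$. Suppose that $g_1,g_2$ are $\ell$-Lipschitz in $x$ for the norm $\max\{|x^1|,|x^2|\}$, and that $a_1+\ell<\mu<\nu<a_2-\ell$. Then a fit can be computed with $O(N^2)$ evaluations of $g_1,g_2$ and products with $A_1,A_2^{\pm1}$, independently of $n$. If $x^1$ is absent, any $\mu\in(0,\nu)$ is allowed.

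*Proof.* (a) By (3) and the triangle inequality, the left side of (4) is at most
$$\sqrt2c\big(\sqrt{J(\chi_{t-N})}+\sqrt{J(\hat\chi)}\big)\le3\sqrt2c\sqrt{J(\chi_{t-N})}.$$
This proves (4).

Next put $\alpha=\mu^{N-T}$, $\Lambda=\alpha+\nu^{-T}F^N$, and $r=\sqrt{J(\bar x)}$. The function $\sqrt J$ is $\Lambda$-Lipschitz and at least $\alpha|\chi-\bar x|$. Hence it attains its minimum $r^*$ within distance $r^*/\alpha\le r/\alpha$ of $\bar x$, and $r\le(1+\Lambda/\alpha)r^*$. A net of mesh $r/(\Lambda(1+\Lambda/\alpha))$ in the ball of radius $r/\alpha$ around $\bar x$ therefore contains a point with $\sqrt J\le2r^*$. This net can be a scaled translate of a fixed finite set. For a power, $J$ is a sum of $m$ separate costs.

(b) This is immediate, with $c_0=1$.

(c) Shift the window to $[0,N]$. Starting from the nominal trajectory through $\bar x$, iterate the Lyapunov–Perron map
$$p^1_j\leftarrow A_1^j\bar x^1+\sum_{i<j}A_1^{j-1-i}g_1(p_i,u_i),\qquad p^2_j\leftarrow A_2^{j-N}z^2-\sum_{i=j}^{N-1}A_2^{j-1-i}g_2(p_i,u_i).$$
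A nominal trajectory $\chi$ satisfies these relations with $\chi_0,\chi_N$ in place of $\bar x,z$. Set
$$W_j=\mu^j|\chi_0-\bar x|+\nu^{j-N}|\chi_N-z|,\qquad \vartheta=\max\Big\{\frac{\ell}{\mu-a_1},\frac{\ell}{a_2-\nu}\Big\}<1,$$
omitting the first entry of the maximum if $x^1$ is absent.

Suppose that both blocks of $p_j-\chi_j$ are bounded by $KW_j$ for all $j$. Summing the geometric series shows that one iteration replaces $K$ by $1+\vartheta K$. Initially, $K=\max\{1,F/\mu\}^N$ is valid. After $O(N)$ iterations, $\Phi=p_{N-T}$ thus satisfies (4) with $c_0=\sqrt2(1+1/(1-\vartheta))$. ∎

In (b) and (c), the interval $(\mu,\nu)$ is automatically a gap. To see this, apply (4) to both members of a pair, with $\bar x$ and $z$ taken from one of them.

### B. Stability analysis

Let $N=MT$ with $M\ge2$. The following algorithm computes estimates $\bar x_k$ of $x_{kT}$.

**Algorithm 1.** For $k<M$, set $\bar x_k=\varphi_{0,kT}(\hat x_0)$. For $k\ge M$ and $t=kT$:

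1. Compute $z^1=\Psi_{t-T,t}(\bar x_{k-1})$.
2. For $i=1,\dots,q-1$, compute $z^{i+1}=\Psi_{t-T,t}\big(\Phi_t(\bar x_{k-M},z^i)\big)$.
3. Set $\bar x_k=z^q$.

These $qT$ observer steps are spread evenly over the instants $kT,\dots,(k+1)T-1$. At every time $t$, the algorithm returns $\hat x_t=\varphi_{kT,t}(\bar x_k)$ with $k=\max\{0,\lfloor t/T\rfloor-1\}$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $(\mu,\nu)$ be a gap with $\rho<\nu$. Let $q\ge1$ be an integer and
$$\max\{\mu,\ \rho(\rho/\nu)^{q-1}\}<\lambda<1 .$$
Then there are $T$ and $M$ such that Algorithm 1, with any fit from Lemma 2, has budget $(q,0)$ and is RGES with rate $\lambda$. The horizons and the RGES constant depend only on $F,C_o,c_0,\rho,\mu,\nu,\lambda,q$.

*Proof.* *Part I (horizons).* Put $\vartheta=C_oc_0(\rho/\nu)^T$. Choose first $T$ and then $M$ so large that
$$\vartheta\le\tfrac12,\qquad C_o\rho^T\vartheta^{q-1}\le\tfrac12\lambda^T,\qquad 2C_oc_0\rho^T\mu^{N-T}\le\tfrac12\lambda^N.\tag{5}$$
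Below, $C'$ denotes constants that depend only on the listed parameters.

*Part II (one window).* Let $e_k=|x_{kT}-\bar x_k|$. Fix $k\ge M$, and put $t=kT$ and $D_k=\sum_{j=t-N}^{t-1}d_j$. On the window, the true trajectory stays within $F^ND_k$ of the nominal trajectory starting in $x_{t-N}$. Applying (4) to the latter gives
$$|x_{t-T}-\Phi_t(\bar x_{k-M},z^i)|\le c_0\mu^{N-T}e_{k-M}+c_0\nu^{-T}|x_t-z^i|+C'D_k .$$
By (2), we have $|x_t-z^1|\le C_o\rho^Te_{k-1}+C'D_k$ and
$$|x_t-z^{i+1}|\le\vartheta|x_t-z^i|+C_oc_0\rho^T\mu^{N-T}e_{k-M}+C'D_k .$$
Iterating and using (5) yields
$$e_k\le\tfrac12\lambda^Te_{k-1}+\tfrac12\lambda^Ne_{k-M}+C'D_k.\tag{6}$$

*Part III (all times).* Put $E_k=\max_{i\le k}\lambda^{-iT}e_i$. By (6), $E_k\le E_{k-1}+C'\lambda^{-kT}D_k$ for $k\ge M$. Each $d_j$ occurs in at most $M$ of the sums $D_k$, and whenever it occurs, $kT\le j+N$. For $k<M$, Assumption 1 gives $e_k\le F^N(e_0+\sum_{j<kT}d_j)$. Hence, for all $k$,
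$$e_k\le C'\Big(\lambda^{kT}e_0+\sum_{j<kT}\lambda^{kT-j}d_j\Big).$$
Finally, the returned estimate satisfies $|x_t-\hat x_t|\le F^{2T}(e_k+\sum_{j=kT}^{t-1}d_j)$, where $0\le t-kT<2T$. This proves RGES. ∎

**Remark 1.** In case (b) of Lemma 2, the prior does not enter the fit. Fix $T$ with $\vartheta\le1/2$ and take $M=2$. Part II then gives
$$e_k\le C_o\rho^T2^{1-q}e_{k-1}+C'D_k$$
with $C'$ independent of $q$. As $q$ grows, the rate tends to zero while the asymptotic gain from bounded disturbances stays bounded.

## IV. Lower bound: general dynamics

We first show that every point of the spectrum is a uniform growth rate of some finite family of pairs. The argument is of Datko type [15].

**Lemma 3.** Let Assumption 1 hold, $\gamma\in\Sigma$, and $\bar t\ge1$. There are $W>0$ and pairs with differences $\delta^1,\dots,\delta^P$ such that
$$\tfrac16W\gamma^{2t}\le\sum_{i=1}^P|\delta^i_t|^2\le W\gamma^{2t},\qquad0\le t\le\bar t.$$

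*Proof.* For a pair, put $g_j=\gamma^{-2j}|\delta_j|^2$. Then $g_{j+1}\le\Lambda g_j$ with $\Lambda=\max\{1,F/\gamma\}^2$. Let $K=2\bar t\Lambda^{\bar t}$.

*Part I.* We claim that some pair and some $b$ satisfy
$$\sum_{j=0}^bg_j>K(g_0+g_b).\tag{7}$$
Suppose not. By time invariance, every pair then satisfies $\sum_{j=a}^bg_j\le K(g_a+g_b)$ for all $a\le b$. Let $r=\lceil4K^2\rceil$ and $s\ge r$. Summing $g_s\le K(g_{s-i}+g_{s+i})$ over $i=1,\dots,r$ gives
$$g_s\le\frac Kr\sum_{j=s-r}^{s+r}g_j\le\tfrac14(g_{s-r}+g_{s+r}).$$

Fix $t$, and put $\vartheta=2^{-1/r}$ and $G_j=2\Lambda^r(\vartheta^jg_0+\vartheta^{t-j}g_t)$. Then $g_j\le G_j$ for $0\le j<r$ and for $t\le j<t+r$. Moreover, $\frac14(G_{j-r}+G_{j+r})=\frac58G_j$. A positive maximum of $g_j-G_j$ over $0\le j<t+r$ would therefore be at most half of itself.

Thus $g_s\le G_s$ for all $s\le t$. Taking square roots shows that $(\gamma\sqrt\vartheta,\gamma/\sqrt\vartheta)$ is a gap, which contradicts $\gamma\in\Sigma$.

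*Part II.* Take a pair with (7) and put $V_t=\sum_{i=0}^bg_{i+t}$. For $t\le\bar t$,
$$|V_t-V_0|\le\bar t\Lambda^{\bar t}(g_0+g_b)<V_0/2 .$$
Let $A=\max\{1,\gamma\}^{2b}$. For $i=0,\dots,b$, include the pair shifted by $i$ steps exactly $\lceil A\gamma^{-2i}\rceil$ times. At time $t$, the sum of squared differences lies between $A\gamma^{2t}V_t$ and $2A\gamma^{2t}V_t$. The claim follows with $W=3AV_0$. ∎

Next consider a sensor $y_t=h_t(x_t)+v_t$ with $3$-Lipschitz left inverses $D_t$. For an observer run started in $z$ at time $s$, on arbitrary data, define
$$X_j=D_j(y_j),\qquad P_s=z,\qquad P_{j+1}=f_n(X_j,u_j),\qquad b_j=\rho b_{j-1}+|X_j-P_j|,$$
with $b_{s-1}=0$. The next lemma says that a robust observer may make an error proportional to $b_j$.

**Lemma 4.** Let Assumption 1 hold. Suppose that, for all arguments, $\Psi_{s,j+1}(z)=f_n(\tilde X_j,u_j)$ for some $\tilde X_j$ with $|\tilde X_j-X_j|\le\kappa b_j$. Then Assumption 2 holds, with $C_o$ depending only on $F,\rho,\kappa$.

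*Proof.* Along any trajectory, $|X_j-x_j|\le3|v_j|$. Hence $|X_s-P_s|\le|x_s-z|+3d_s$, and $|X_j-P_j|\le3d_j+3Fd_{j-1}$ for $j>s$. It follows that
$$b_j\le\rho^{j-s}|x_s-z|+3(1+F/\rho)\sum_{i=s}^j\rho^{j-i}d_i.$$
Since $|x_{j+1}-\Psi_{s,j+1}(z)|\le F(\kappa b_j+3d_j)$, we obtain (2). ∎

**Theorem 2.** Let Assumption 1 hold. Let $\gamma\in\Sigma$, $\rho\in(0,1)$, $\beta=\min\{1,\rho/\gamma\}$, and let $q\ge1$ be an integer. There is $C_*$ such that, for every $\bar t$, there are $c_*>0$ and $m_0$ with the following property.

For every $m\ge m_0$ and every estimator for the $m$-fold power with $nm+1$ outputs and budget $(q,e^{c_*m})$, there exist

- a $C_*$-Lipschitz time-varying sensor $y_t=h_t(x_t)+v_t$ with $3$-Lipschitz left inverses,
- an observer satisfying Assumption 2 with $\rho$ and $C_o=C_*$,
- a disturbance-free trajectory and an initial estimate $\hat x_0\ne x_0$,

such that
$$|x_t-\hat x_t|\ge(\gamma\beta^q)^t|x_0-\hat x_0|/C_*,\qquad0\le t\le\bar t.$$
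If $\gamma\le\rho$, this holds even for the budget $(e^{c_*m},e^{c_*m})$.

*Proof.* If $\beta<1$, put $\bar K=q(\bar t+1)$ and $B=4/(1-\beta)$. If $\beta=1$, put $\bar K=0$ and $B=1$.

*Part I (a random trajectory).* Take the $P$ pairs of Lemma 3. Let $\ell=\lfloor m/(P(\bar K+1))\rfloor$, with $m$ so large that $\ell\beta^{2\bar K}\ge1$. Form disjoint groups of copies of $f$, called *levels* $k=0,\dots,\bar K$. Level $k$ contains $\ell_k=\lceil\ell\beta^{2k}\rceil$ copies for each of the $P$ pairs.

Each of these copies follows one member of its pair, selected by an independent fair sign. Unused copies follow fixed nominal trajectories. Let $x_t$ be the resulting state, let $\check x_t$ be its mean, and set $\hat x_0=\check x_0$. The inputs do not depend on the signs.

Write $p^{[k]}$ for the part of a vector $p$ in level $k$. For $t\le\bar t$, we have $(x_t-\check x_t)^{[k]}=R_t^ke_t^k$, where $e_t^k$ is a random unit vector and $R_t^k$ is deterministic. By Lemma 3,
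$$\tfrac14r_t^k\le R_t^k\le r_t^k,\qquad r_t^k:=\sqrt{\ell W/2}\;\beta^k\gamma^t.$$
In particular, $S_t^k:=\sum_{i\ge k}R_t^i\le BR_t^k$. For each $k$ and $t$, also draw an independent vector of fair signs in the coordinates of level $k$, and normalize it to a unit vector $\zeta_t^k$.

Call $p$ *generic* for a unit vector $e$ if $|\langle p,e\rangle|\le|p|/2$. In that case,
$$|p+re|\ge\tfrac12\max\{|p|,|r|\}\qquad\text{for all }r\in\mathbb R.\tag{8}$$
Each copy carries at most the fraction $1/\ell_k$ of $|e_t^k|^2$. By (1), a fixed $p$ therefore fails to be generic for $e_t^k$ with probability at most $2e^{-\ell_k/8}$. The same bound holds for $\zeta_t^k$.

*Part II (the sensor).* For $t\le\bar t$ and $\sigma\in\mathbb R$, define the *amplitude* of level $k$ by
$$a_t^k(\sigma)=\min\{R_t^k,\max\{0,S_t^k-\sigma\}\}.$$
Define a curve $\theta_t$, equal to zero on the unused copies, by
$$\theta_t(\sigma)^{[k]}=a\,e_t^k+\min\{a,R_t^k-a\}\zeta_t^k,\qquad a=a_t^k(\sigma).$$
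As $\sigma$ decreases, the levels are switched on one after another. Thus $\theta_t$ is $2$-Lipschitz and $\theta_t(0)=x_t-\check x_t$. If level $K$ has positive amplitude, then every level $k<K$ has full amplitude $R_t^k$. Moreover,
$$|\theta_t(\sigma)-\theta_t(\max\{\sigma,S_t^K\})|\le2B\,a_t^K(\sigma).\tag{9}$$

Now set
$$s_t(x)=\max_k\,S_t^k\min\Big\{1,\frac{2|(x-x_t)^{[k]}|}{R_t^k}\Big\},\qquad h_t(x)=\big(x-\theta_t(s_t(x)),\ s_t(x)\big).\tag{10}$$
For $t>\bar t$, take $\theta_t=0$ and $s_t=0$. The sensor is $(1+6B)$-Lipschitz. Writing $y=(y',y'')$, it has the $3$-Lipschitz left inverse $D_t(y)=y'+\theta_t(y'')$. For $t\le\bar t$, the true measurements $y_t=(\check x_t,0)$ are deterministic.

*Part III (a reference run).* We may assume that the estimator never repeats a call. If $\beta<1$, the *label* of a call or estimate is the number of observer steps made before it. If $\beta=1$, all labels are zero.

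Run the estimator on the true data up to time $\bar t$. Answer a call with label $K$ and time index $j\le\bar t$ as follows.

- For a sensor evaluation, use (10) with the terms $k\ge K$ of the maximum replaced by $S_j^K$.
- For an observer step $\Psi_{s,j+1}$, return $f_n(\tilde X_j,u_j)$ with $\tilde X_j=y_j'+\theta_j(\max\{y_j'',S_j^K\})$.

For $j>\bar t$, use the true sensor and $\tilde X_j=y_j'=X_j$. All these answers involve only the random variables of the levels below $K$. By induction, the same holds for all calls and estimates with label $K$.

We require the following, where $K$ is the label and $j\le\bar t$ is the time index.

- (G1) For each sensor argument $x$, and for each estimate $x=\hat x_j$, the vector $(x-\check x_j)^{[K]}$ is generic for $e_j^K$.
- (G2) For each observer step, $(y_j'-P_j')^{[K]}$ is generic for $e_j^K$. Here $P_s'=z$, and $P_j'=f_n(y_{j-1}',u_{j-1})$ for $j>s$.
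- (G3) For each observer step, $p=(y_j'-P_j)^{[K]}+a_j^K(y_j'')e_j^K$ is generic for $\zeta_j^K$.

Given the levels below $K$, the vectors in (G1) and (G2) are fixed, and the vector in (G3) is independent of $\zeta_j^K$. Each requirement therefore fails with probability at most $2\exp(-\ell\beta^{2\bar K}/8)$. There are $O(e^{c_*m})$ requirements, and $\ell$ grows linearly in $m$. For small $c_*$ and large $m$, some outcome satisfies all of them. Fix such an outcome.

*Part IV (the answers are legitimate).* By (G1) and (8), the $K$th term in (10) equals $S_j^K$ at each sensor argument, and it dominates all later terms. Hence the sensor answers are correct.

Define the observer by the answers above on the queried arguments, and by $\tilde X_j=X_j$ on all others. Put $\alpha=\min\{1,\gamma/F\}/64$. We claim that every queried step with $j\le\bar t$ and label $K$ satisfies
$$b_j\ge\tfrac12\min\{a,\alpha r_j^K\},\qquad a:=a_j^K(y_j'').\tag{11}$$

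Let $a^-=a_{j-1}^K(y_{j-1}'')$, with $a^-=0$ if $j=s$. Since the dynamics act on each copy separately, $|(P_j-P_j')^{[K]}|\le2Fa^-$. By (G2) and (8), the vector in (G3) satisfies $|p|\ge a/2-2Fa^-$. Also,
$$(X_j-P_j)^{[K]}=p+\min\{a,R_j^K-a\}\zeta_j^K .$$
Thus (G3) and (8) give
$$b_j\ge|X_j-P_j|\ge\max\big\{\tfrac12\min\{a,R_j^K-a\},\ \tfrac14a-Fa^-\big\}.\tag{12}$$

We prove (11) by induction along the run. If $a\le R_j^K/2$, it follows from (12). Otherwise $a>r_j^K/8$, and there are two cases.

- If $a^-<\alpha r_j^K/\gamma$, then (12) gives $b_j\ge r_j^K/32-r_j^K/64\ge\alpha r_j^K/2$.
- Otherwise $j>s$ and $a^-\ge\alpha r_{j-1}^K$. Let $K'$ be the label of the preceding step of this run. If $\beta=1$, then $K'=K$. If $\beta<1$, then $K'<K$, so level $K'$ has full amplitude at time $j-1$. In both cases, the amplitude of level $K'$ at time $j-1$ is at least $\alpha r_{j-1}^{K'}$, and $\beta^{K'+1}\ge\beta^K$. The induction hypothesis and $\rho\ge\beta\gamma$ give $b_j\ge\rho b_{j-1}\ge\rho\alpha r_{j-1}^{K'}/2\ge\alpha r_j^K/2$.

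This proves (11). Since $a\le r_j^K$, it implies $b_j\ge\alpha a/2$. By (9), $|\tilde X_j-X_j|\le(4B/\alpha)b_j$. Lemma 4 shows that the observer satisfies Assumption 2, with a constant independent of $\bar t$ and $m$.

*Part V (the error).* The reference run is therefore the actual run on this instance. The estimate $\hat x_t$ has a label $K\le q(t+1)$. By (G1) and (8),
$$|x_t-\hat x_t|\ge\tfrac12R_t^K\ge\tfrac18\beta^q(\gamma\beta^q)^tr_0^0 .$$
Since $0<|x_0-\hat x_0|\le S_0^0\le Br_0^0$, the theorem follows. ∎

**Remark 2.** For some dynamics, the sensor in Theorem 2 must depend on time. Take $f=ux+w$ and $\mathbb U=[1/2,1]$, so that $[1/2,1]\subseteq\Sigma$. With a sensor $y=h(x)+v$, one can feed the observer $q$ repetitions of $y_t$ together with the input $u=1$. This multiplies the error by at most $C_o\rho^q$, up to a noise term.

## V. Lower bound: time-invariant sensor and observer

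The observer in Theorem 2 has memory and may be discontinuous, and the dimension grows with $\bar t$. For the dynamics $x^+=ax+w$, we now remove these features, as well as the time dependence of the sensor.

Fix $0<\beta<\beta'<1$. Choose $\eta\in(0,1/2]$, $\varepsilon\in(0,1]$, and an integer $L\ge2$ with
$$\frac{\beta+\eta}{1-\eta}\le\beta',\qquad3\sqrt\varepsilon+\beta^L\le\eta(1-\beta).$$
A *key* is a sequence of unit vectors $\xi_0,\xi_1,\ldots\in\mathbb R^n$ in which any $L$ consecutive vectors are orthonormal. Let $a_j(\sigma)$ be the length of $[\beta^{j+1},\beta^j]\cap[\sigma,\infty)$, and set
$$\theta(\sigma)=\sum_{j\ge0}a_j(\sigma)\xi_j,\qquad\theta_k=\theta(\beta^k).$$
The curve $\theta$ is $1$-Lipschitz, bounded by $1$, and constant on each side of $[0,1]$. For $\sigma\ge\beta^k$, it depends only on $\xi_0,\dots,\xi_{k-1}$.

With $\psi(r)=\min\{1,\max\{0,2-r\}\}$, define
$$r_k(p)=\max_{k\le j<k+L}\frac{|\langle p-\theta_k,\xi_j\rangle|}{\varepsilon(|p-\theta_k|+\beta^k)},\qquad S(p)=\sup_{k\ge0}\beta^k\psi(r_k(p)).$$

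**Lemma 5.** Every key has the following properties.

(a) If $r_k(p)<2$, then $|p-\theta(0)|\ge(1-\beta)\beta^k/2$. In particular, $S(\theta(0))=0$.

(b) For all $p$ and $\sigma$, we have $|\theta(\max\{\sigma,\beta S(p)\})-\theta(\sigma)|\le\beta'|p-\theta(\sigma)|$.

(c) Suppose that
$$|\langle p-\theta_k,\xi_j\rangle|\le\varepsilon|p-\theta_k|\quad\text{whenever }0\le k\le K\le j<k+L.\tag{13}$$
Then $r_K(p)\le1$ and $S(p)\ge\beta^K$, and $S(p)$ is determined by $p$ and $\xi_0,\dots,\xi_{K-1}$.

*Proof.* Let $r_k(p)<2$ and $\sigma\le\beta^{k+1}$. Put $d=p-\theta_k$ and $\omega=\sum_{j=k}^{k+L-1}a_j(\sigma)\xi_j$. Then
$$|\omega|\ge(1-\beta)\beta^k,\qquad|\theta(\sigma)-\theta_k-\omega|\le\beta^{k+L},\qquad|\langle d,\omega\rangle|\le2\varepsilon\beta^k(|d|+\beta^k).$$
Consequently,
$$|d-\omega|^2\ge|\omega|^2+|d|^2-4\varepsilon\beta^k(|d|+\beta^k)\ge|\omega|^2-8\varepsilon\beta^{2k},$$
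and hence
$$|p-\theta(\sigma)|\ge|\omega|-(3\sqrt\varepsilon+\beta^L)\beta^k\ge(1-\eta)|\omega|.\tag{14}$$
Taking $\sigma=0$ proves (a).

In (b), the left side vanishes unless $S(p)>0$ and $\sigma<\beta S(p)$. In that case, the supremum defining $S(p)$ is attained at some $k$ with $r_k(p)<2$, and $\beta S(p)\le\beta^{k+1}$. The vector $\theta(\sigma)-\theta(\beta S(p))$ involves only the $\xi_j$ with $j>k$. Its coefficients lie between $0$ and $a_j(\sigma)\le\beta a_{j-1}(\sigma)$. Its norm is therefore at most $\beta|\omega|+\beta^{k+L}\le(\beta+\eta)|\omega|$, and (14) gives (b).

Under (13), the $K$th term of $S(p)$ equals $\beta^K$ and dominates all later terms. For $k<K$, the quotients with $j\ge K$ are at most $1$, so they do not affect $\psi(r_k(p))$. This proves (c). ∎

**Theorem 3.** Let $a>0$, $\rho\in(0,1)$, let $q\ge1$ be an integer, and let $0<\lambda<a\min\{1,\rho/a\}^q$. There are $H,c_*,n_0>0$ with the following property.

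For every $n\ge n_0$ and every estimator for $x^+=ax+w$ on $\mathbb R^{n+1}$ with $n+2$ outputs and budget $(q,e^{c_*n})$, there exist

- an $H$-Lipschitz sensor $y=h(x)+v$ with a $4$-Lipschitz left inverse,
- an $H$-Lipschitz observer $z^+=g(z,y)$ satisfying
$$|x^+-z^+|\le\rho|x-z|+|w|+8a|v|,\qquad|g(z,y)-az|\le8a|y-h(z)|,\tag{15}$$
- a disturbance-free trajectory along which $\lambda^{-t}|x_t-\hat x_t|\to\infty$.

*Proof.* Choose $\beta<\beta'<\min\{1,\rho/a\}$ with $a\beta^q>\lambda$.

*Part I (the instance of a key).* For $\tau>0$, let $\Theta(\sigma,\tau)=\tau\theta(\sigma/\tau)$ and $\mathcal S(p,\tau)=\tau S(p/\tau)$. Set both to zero for $\tau\le0$. Both functions are continuous at $\tau=0$. The partial derivatives of $\Theta$ are bounded by $1$ and $2$, so $\Theta$ is $3$-Lipschitz.

For $\tau>0$, the function $\mathcal S$ is a supremum of functions
$$r\,\psi\Big(\frac{\|d\|_k}{\varepsilon(|d|+r)}\Big),\qquad d=p-\tau\theta_k,\quad r=\beta^k\tau,$$
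where $\|\cdot\|_k\le|\cdot|$ is a seminorm. Each of these is $2/\varepsilon$-Lipschitz in $d$ and in $r$. Hence $\mathcal S$ has a Lipschitz constant that depends only on $\varepsilon$.

For $x=(p,\tau)$, $z=(z^1,z^2)$, and $y=(y^1,y^2,y^3)\in\mathbb R^n\times\mathbb R\times\mathbb R$, define
$$\begin{aligned}h(x)&=\big(p-\Theta(\mathcal S(p,\tau),\tau),\ \mathcal S(p,\tau),\ \tau\big),\\ D(y)&=\big(y^1+\Theta(y^2,y^3),\ y^3\big),\\ g(z,y)&=a\big(y^1+\Theta(\max\{y^2,\beta\mathcal S(z^1-y^1,y^3)\},y^3),\ y^3\big).\end{aligned}$$
These maps are Lipschitz, uniformly in $n$ and in the key. The map $D$ is a $4$-Lipschitz left inverse of $h$. Lemma 5(b) and scaling give
$$|g(z,y)-aD(y)|\le a\beta'|z-D(y)|.$$
Together with $|D(y)-x|\le4|v|$ and $|D(y)-z|\le4|y-h(z)|$, this proves (15).

By Lemma 5(a), the trajectory $x_t=a^t(\theta(0),1)$ produces the measurements $y_t=(0,0,a^t)$ for every key.

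*Part II (choosing the key).* Run the estimator on these measurements with initial estimate zero. By adding dummy calls, we may assume that it makes exactly $q$ observer steps at each instant.

We associate a *probe* with each call and estimate. It is $p/\tau$ for a sensor evaluation, $(z^1-y^1)/y^3$ for an observer step, and $a^{-t}\hat p$ for an estimate $\hat x_t=(\hat p,\hat\tau)$. Calls with $\tau\le0$ or $y^3\le0$ need no probe, because their answers do not depend on the key.

The label $K$ of a probe is the number of earlier observer steps. When the probe is made, $\xi_0,\dots,\xi_{K-1}$ have been fixed, and we compute its value of $S$ as if (13) held. By Lemma 5(c), this determines the answer to a sensor evaluation. An observer step needs $\theta$ only on $[\beta^{K+1},\infty)$, so we fix $\xi_K$ and then answer it.

Whenever a vector $\xi_j$ is fixed, we choose it orthogonal to its at most $L-1$ immediate predecessors. We also require it to satisfy all inequalities (13) in which it occurs. These concern only probes with labels in $(j-L,j]$, all of which have already been made. With $Q=e^{c_*n}$, each label belongs to at most $2Q+2$ probes. Hence there are at most $L^2(2Q+2)$ inequalities.

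Take a normalized vector of fair signs in an orthonormal basis of the admissible subspace. By (1), it violates any given inequality with probability at most $2e^{-(n-L)\varepsilon^2/2}$. A valid $\xi_j$ therefore exists if $c_*=\varepsilon^2/4$ and $n$ is large, uniformly in $j$.

*Part III (the error).* The resulting key satisfies (13) for every probe, so all answers are correct for its instance. The estimate at time $t$ has label $q(t+1)$. Lemma 5(a) and (c) give
$$|x_t-\hat x_t|\ge\tfrac12(1-\beta)\beta^q(a\beta^q)^t\qquad\text{for all }t.$$
Since $a\beta^q>\lambda$, the claim follows. ∎

**Remark 3.** These instances satisfy the assumptions of [1] on the system and the observer, namely [1, Assumptions 1 and 4–7]. Because of the left inverse, they are exponentially detectable with every rate. Indeed, any global minimizer $\chi$ of $|y_t-h(\chi)|$ satisfies $|\chi-x_t|\le8|v_t|$. Exact optimization would thus remove the initial error in one step.

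## VI. Discussion of theoretical properties

Fix $f$ and $\rho$. We call $\lambda\in(0,1)$ *attainable with $q$ steps* if the following holds. For every $C_o$, there are a constant $C$ and estimators for the $m$-fold powers, with budgets $(q,e^{o(m)})$, that are RGES with rate $\lambda$ and constant $C$. This must hold for all $m$ and for all possibly time-varying sensors and observers that satisfy Assumption 2 with $\rho$ and $C_o$.

**Theorem 4.** Let Assumption 1 hold, let $\rho\in(0,1)$, and let $q\ge1$ be an integer. With $\sup\emptyset=0$, the infimum of the rates attainable with $q$ steps is
$$\lambda^*(q)=\sup_{\gamma\in\Sigma}\gamma\min\{1,\rho/\gamma\}^q .$$
If $e^{o(m)}$ observer steps per sample are allowed, the infimum is $\mu^*=\sup(\Sigma\cap(0,\rho])$.

*Proof.* *Part I (lower bounds).* Let $\gamma\in\Sigma$ and $\beta=\min\{1,\rho/\gamma\}$. Suppose that some $\lambda<\gamma\beta^q$ is attainable, with constant $C$ for $C_o=C_*$. Choose $\bar t$ with $C\lambda^{\bar t}<(\gamma\beta^q)^{\bar t}/C_*$. For large $m$, Theorem 2 gives a contradiction. If $\gamma\le\rho$, the same argument applies to $e^{o(m)}$ observer steps.

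*Part II (upper bounds).* The function $\gamma\mapsto\gamma\min\{1,\rho/\gamma\}^q$ is increasing up to $\rho$ and non-increasing afterwards. If $\rho\in\Sigma$, then $\lambda^*(q)=\mu^*=\rho$, and the observer itself attains this rate.

Otherwise, $\rho$ lies in a component $(\mu^*,\nu^*)$ of $(0,\infty)\setminus\Sigma$. If $\nu^*<\infty$, then
$$\lambda^*(q)=\max\{\mu^*,\rho(\rho/\nu^*)^{q-1}\}.$$
By Lemma 1, there are gaps whose endpoints are arbitrarily close to $\mu^*$ and $\nu^*$. Theorem 1 therefore attains every larger rate, uniformly in $m$.

If $\nu^*=\infty$, then $\lambda^*(q)=\mu^*$. Choose a gap with $\nu>F$ and $\mu$ close to $\mu^*$. Letting $t\to\infty$ in (3) gives $|\delta_s|\le c\mu^s|\delta_0|$. Telescoping over the disturbances yields
$$|x_t-\varphi_{0,t}(\hat x_0)|\le c\mu^t|x_0-\hat x_0|+cF\sum_{j<t}\mu^{t-1-j}|w_j| ,$$
so simulating the model attains the rate $\mu$.

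In all cases, $\lambda^*(q)\to\mu^*$ as $q\to\infty$, which completes the proof. ∎

Hence, in the sense of Theorem 4, an observer can be accelerated if and only if its rate lies outside the spectrum of the dynamics. Within a bounded component $(\mu^*,\nu^*)$, each additional observer step per sample multiplies the optimal rate by $\rho/\nu^*$, until it reaches $\mu^*$. Subexponentially many sensor evaluations do not improve the worst-case rate at all.

**Corollary 1.** Consider all time-invariant systems, of all dimensions $n$, that satisfy Assumptions 1 and 2 with a given $\rho$ and have the gap $(\mu,\nu)$. Allow budgets $(q,e^{o(n)})$ and arbitrary RGES constants. The infimum of the rates that can be guaranteed on this class is $\max\{\mu,\rho(\rho/\nu)^{q-1}\}$ if $\mu<\rho<\nu$, and $\rho$ otherwise.

*Proof.* Theorem 1 and the observer itself give the upper bounds. The dynamics $ax+w$ have the gap $(\mu,\nu)$ whenever $a\notin(\mu,\nu)$. Apply Theorem 3 with $a=\mu$ and $a=\nu$ in the first case, and with $a=\rho$ in the second. ∎

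As an illustration, consider Euler models $f_n(x,u)=x+g(x,u)$ in which $g$ is $0.05$-Lipschitz in $x$. Lemma 2(b) applies with $\nu=0.95$. From an observer with $\rho=0.9$, ten steps per sample give every rate above $0.9\,(18/19)^9\approx0.553$. By Theorem 3 with $a=0.95$, this is optimal over the class. From an observer with $\rho=0.96$, no fixed number of steps guarantees any improvement with subexponentially many sensor evaluations, by Theorem 3 with $a=0.96$.

## VII. Conclusions

For known Lipschitz dynamics, we determined the best dimension-independent decay rate that a deterministic estimator can extract from a black-box observer, given $q$ observer steps and subexponentially many sensor evaluations per sample. If the observer's rate lies in a spectral gap, repeated re-initialization from a moving horizon fit improves it. If it lies in the spectrum, the observer's rate is already optimal in the worst case over time-varying sensors. In particular, under the assumptions of [1] alone, no solver with such a budget can be guaranteed to beat the observer's rate.

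The results concern worst-case rates for systems without state constraints. The constants in Theorem 1 can be large near the optimal rate, and the best attainable disturbance gains remain open.

## References

[1] J. D. Schiller and M. A. Müller, "Suboptimal nonlinear moving horizon estimation," *IEEE Trans. Autom. Control*, vol. 68, 2023. arXiv:2108.13750.

[2] J. D. Schiller, B. Wu, and M. A. Müller, "A simple suboptimal moving horizon estimation scheme with guaranteed robust stability," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[3] J. B. Rawlings, D. Q. Mayne, and M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd ed. Nob Hill, 2017.

[4] S. Knüfer and M. A. Müller, "Nonlinear full information and moving horizon estimation: Robust global asymptotic stability," *Automatica*, vol. 150, 110603, 2023.

[5] A. Wynn, M. Vukov, and M. Diehl, "Convergence guarantees for moving horizon estimation based on the real-time iteration scheme," *IEEE Trans. Autom. Control*, vol. 59, 2014.

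[6] A. Alessandri, "Robust moving horizon estimation for nonlinear systems: From perfect to imperfect optimization," *Automatica*, vol. 175, 112187, 2025.

[7] D. Auroux and J. Blum, "Back and forth nudging algorithm for data assimilation problems," *C. R. Math.*, vol. 340, 2005.

[8] K. Ramdani, M. Tucsnak, and G. Weiss, "Recovering the initial state of an infinite-dimensional system using observers," *Automatica*, vol. 46, 2010.

[9] H. Shim, A. Tanwani, and Z. Ping, "Back-and-forth operation of state observers and norm estimation of estimation error," in *Proc. IEEE Conf. Decision and Control*, 2012.

[10] B. de Leeuw, S. Dubinkina, J. Frank, A. Steyer, X. Tu, and E. Van Vleck, "Projected shadowing-based data assimilation," *SIAM J. Appl. Dyn. Syst.*, vol. 17, 2018.

[11] R. J. Sacker and G. R. Sell, "A spectral theory for linear differential systems," *J. Differential Equations*, vol. 27, 1978.

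[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *Proc. Int. Conf. Machine Learning*, 2022.

[14] E. Dogariu, A. Brahmbhatt, and E. Hazan, "Universal learning of nonlinear dynamics," arXiv:2508.11990, 2025.

[15] R. Datko, "Uniform asymptotic stability of evolutionary processes in a Banach space," *SIAM J. Math. Anal.*, vol. 3, 1972.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
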